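# First-Order Rewritable CQE in DL-Lite$_{\mathcal R}$ Through Optimal Censors

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate controlled query evaluation (CQE) for DL-Lite$_{\mathcal R}$ ontologies and policies made of denial assertions. Cima, Lembo, Rosati and Savo proved that an approximation of the optimal indistinguishability-based (IB) censors is first-order rewritable. We show that, for Boolean conjunctive queries, no approximation is needed: some *optimal* IB censor is first-order rewritable. For open queries this is impossible in general, if the censor must answer truthfully on data that comply with the policy. We then construct an optimal confidentiality-preserving censor that contains the approximation and is rewritable for *all* conjunctive queries, provided that the constants in an answer can be compared in a linear order. This censor satisfies indistinguishability for every finite set of Boolean queries.

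## 1 Introduction

Controlled query evaluation (CQE) protects a knowledge base by placing a *censor* between it and its users [Sicherman et al., 1983; Biskup and Bonatti, 2004]. What must be protected is declared in a logical policy. Suppose, for example, that a bank does not want to reveal that money passes through any of its accounts. It can state the denial

$$\forall x,y,z.\ \mathsf{pays}(x,y)\wedge \mathsf{pays}(y,z)\rightarrow\bot. \tag{1}$$

A censor is *confidentiality-preserving* (CP) if its answers, taken together, never contradict the policy [Cuenca Grau et al., 2015; Lembo et al., 2019]. It is *indistinguishability-based* (IB) if it would give the very same answers on some instance that complies with the policy. On the instance $\{\mathsf{pays}(a,b),\mathsf{pays}(b,c)\}$, an IB censor may behave as if only the first payment existed. A CP censor may also admit that somebody pays $c$. In either case one wants an *optimal* censor, whose answers cannot be enlarged. One also wants it to be *first-order (FO) rewritable*, so that a database engine can enforce it on the unmodified data.

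For DL-Lite$_{\mathcal R}$ with denials, Cima et al. [2020] obtained these two properties separately. They gave a polynomial-time algorithm for one optimal IB censor. Their main theorem is that a *quasi-optimal* IB (QIB) censor is FO-rewritable. The QIB censor discards every fact involved in a minimal violation, so on the instance above it discloses nothing.

Later work found other rewritable semantics. Skeptical reasoning over all optimal CP censors [Lembo et al., 2019; Cima et al., 2024a] is rewritable, even for acyclic epistemic policies [Cima et al., 2024b], but it returns only the answers on which all these censors agree. The QIB approach has been refined with priorities [Cima et al., 2025]. Dynamic CQE [Bonatti et al., 2022; 2025] is rewritable and maximally cooperative, but its answers depend on the history of the interaction. Earlier, Cuenca Grau et al. [2015] realized optimal CP censors by views and obstructions computed from a given dataset. Their results for OWL 2 QL concern one-atom policies, for which the optimal censor is unique. To our knowledge, no history-independent censor was known to be both optimal and rewritable for arbitrary denials.

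In this paper we construct such censors for every DL-Lite$_{\mathcal R}$ TBox and every finite set of denials. After recalling the framework (Section 3), we replace "quasi-optimal" by "optimal" in the theorem of Cima et al. [2020], keeping their definitions of IB censor and of rewritability for Boolean queries (Section 4). The proof takes a limit of dynamic CQE, and its rewritings can be very large. Unlike the QIB result, it cannot be extended to open queries: for policy (1), no optimal IB censor that is truthful on compliant data has a rewriting of $\mathsf{pays}(x,y)$ (Section 5).

Our main technical result is that optimal CP censors escape this obstacle (Section 6). We give one that contains the QIB censor and is rewritable for all conjunctive queries, using order comparisons only among answer variables and constants. Being optimal, it also contains all the skeptical answers. For a fixed TBox and policy, its rewriting is the ordinary one together with a filter of polynomial size. The key is a greedy procedure whose decision about a tuple of constants depends only on queries about that tuple.

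Finally, we show that this censor satisfies indistinguishability for every finite set of Boolean queries (Section 7). If infinitely many constants are reserved as anonymous, it also yields an IB censor with the same answers to all queries that use only named constants and are no longer than the ABox. That censor is rewritable for open queries, with the order and a test for anonymity as built-in predicates.

## 2 Preliminaries

We fix a finite signature of concept and role names and an effectively given, countably infinite set $\Sigma_I$ of constants. We also fix a decidable linear order $<$ on $\Sigma_I$, such as the lexicographic one. A DL-Lite$_{\mathcal R}$ TBox is a finite set of axioms $B_1\sqsubseteq B_2$, $B_1\sqsubseteq\neg B_2$, $R_1\sqsubseteq R_2$ and $R_1\sqsubseteq\neg R_2$. Here each $R_i$ is a role name or its inverse, and each $B_i$ is a concept name or has the form $\exists R$.

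A conjunctive query (CQ) $q(\vec x)$ is a non-empty conjunction of atoms in which all variables except the *answer variables* $\vec x$ are existentially quantified. Its *length* is its number of atoms. It is Boolean (a BCQ) if $\vec x$ is empty. A *denial* is the negation of a BCQ, called its body, and a *policy* is a finite set of denials.

Throughout, $\mathcal T$ is a DL-Lite$_{\mathcal R}$ TBox, $\mathcal P$ is a policy, and $K$ is the set of constants in $\mathcal P$. An *ABox* $\mathcal A$ is a finite set of ground atoms consistent with $\mathcal T$. We write $\mathrm{CQ}(\mathcal A)$ and $\mathrm{GA}(\mathcal A)$ for the sets of BCQs and of ground atoms entailed by $\mathcal T\cup\mathcal A$. The symbol $\models$ denotes FO entailment. A formula is *true in* $\mathcal A$ if it holds in $\mathcal A$ seen as a database, with quantifiers ranging over the constants of $\mathcal A$.

**Proposition 1** [Calvanese et al., 2007].

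1. *For every CQ $q(\vec x)$ one can compute a union of CQs $q^{\mathcal T}(\vec x)$, with no new constants and possibly with equalities on the answer variables, such that, for all $\mathcal A$ and $\vec a$, $q(\vec a)\in\mathrm{CQ}(\mathcal A)$ iff $q^{\mathcal T}(\vec a)$ is true in $\mathcal A$.*
2. *Some model of $\mathcal T\cup\mathcal A$ satisfies exactly the BCQs in $\mathrm{CQ}(\mathcal A)$. These BCQs mention only constants of $\mathcal A$.*
3. *Consistency of a finite set of ground atoms with $\mathcal T$ is decidable.*

A BCQ is *over* a set $S\subseteq\Sigma_I$ if all its constants are in $S$. For a set $X$ of BCQs, $X|_S$ is the set of its members over $S$.

For finite $X$, the *frozen copy* $D(X)$ is the set of ground atoms obtained by renaming the variables of the members of $X$ apart and replacing them by distinct fresh constants. This is Skolemization, so replacing $X$ by $D(X)$ in a theory does not change its consequences that avoid the fresh constants. In particular, $X\models q$ iff the BCQ $q$ has a homomorphism into $D(X)$ that fixes constants [Chandra and Merlin, 1977]. Hence a BCQ entailed by $X$ mentions only constants of $X$.

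A set $X$ of BCQs, and in particular an ABox, is *safe* if $\mathcal T\cup\mathcal P\cup X$ is consistent. The empty set is safe. Let $\mathcal F$ be the set of all disjuncts of $q^{\mathcal T}$, where $q$ ranges over the bodies of the denials in $\mathcal P$. These are BCQs over $K$. Let $N\geq1$ be an upper bound on their lengths.

**Lemma 1.** *A set $X\subseteq\mathrm{CQ}(\mathcal A)$ is safe iff it entails no member of $\mathcal F$.*

*Proof.* By compactness we may assume that $X$ is finite. Since $\mathcal T\cup X$ is consistent, $D(X)$ is an ABox, and it is safe iff $X$ is. By Proposition 1(2), $D(X)$ is safe iff $\mathcal T\cup D(X)$ entails no denial body. By Proposition 1(1), this means that no member of $\mathcal F$ is true in $D(X)$. ∎

**Lemma 2.** *Let $C\subseteq\Sigma_I$ be finite and $k\geq0$. Let $\Pi$ be a decidable property of pairs $(G,\vec a)$, where $G$ is a set of at most $k$ ground atoms and $\vec a$ is a tuple of constants of fixed length. Suppose that $\Pi$ is invariant under the permutations of $\Sigma_I$ that fix $C$ pointwise. Then one can compute an FO formula $\varphi(\vec x)$ such that $\varphi(\vec a)$ is true in $\mathcal A$ iff $\Pi(G,\vec a)$ holds for some $G\subseteq\mathrm{GA}(\mathcal A)$.*

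*Proof.* Up to these permutations there are finitely many pairs. For each representative $(G,\vec a)$ with property $\Pi$, write a formula stating that:

- $\vec x$ has the equality pattern of $\vec a$ relative to $C$;
- there are distinct values, outside $\vec x$ and $C$, for the remaining constants of $G$, such that $\alpha^{\mathcal T}$ holds for every resulting atom $\alpha$ of $G$.

Take the disjunction of these formulas. ∎

## 3 Censors and their rewritings

We adopt the notions of censor used by Cima et al. [2020], with the BCQs as censor language.

**Definition 1.** A *censor* is a function $\mathsf{cens}$ that maps each ABox $\mathcal A$ to a set $\mathsf{cens}(\mathcal A)\subseteq\mathrm{CQ}(\mathcal A)$. It is

- *CP* if every $\mathsf{cens}(\mathcal A)$ is safe;
- *IB* if every $\mathcal A$ has a *witness*, that is, a safe ABox $\mathcal A'$ with $\mathsf{cens}(\mathcal A')=\mathsf{cens}(\mathcal A)$;
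- *truthful* if $\mathsf{cens}(\mathcal A)=\mathrm{CQ}(\mathcal A)$ for every safe $\mathcal A$.

A censor $\mathsf{cens}'$ *contains* $\mathsf{cens}$ if $\mathsf{cens}(\mathcal A)\subseteq\mathsf{cens}'(\mathcal A)$ for all $\mathcal A$. An IB (resp. CP) censor is *optimal* if no other IB (resp. CP) censor contains it.

Every IB censor is CP, because $\mathsf{cens}(\mathcal A)\subseteq\mathrm{CQ}(\mathcal A')$ for a witness $\mathcal A'$.

**Definition 2.** A censor $\mathsf{cens}$ is *FO-rewritable* if for every BCQ $q$ one can compute an FO sentence that is true in an ABox $\mathcal A$ iff $q\in\mathsf{cens}(\mathcal A)$.

It is *uniformly FO-rewritable* if for every CQ $q(\vec x)$ one can compute an FO formula $q_r(\vec x)$ such that, for all $\mathcal A$ and $\vec a$, $q_r(\vec a)$ is true in $\mathcal A$ iff $q(\vec a)\in\mathsf{cens}(\mathcal A)$. The formula $q_r$ may contain comparisons $s<t$ in which $s$ and $t$ are answer variables or constants.

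The first notion is that of Cima et al. [2020]. The second implies the first, since comparisons between constants can be evaluated at rewriting time.

A *repair* of $\mathcal A$ is a maximal safe subset of $\mathrm{GA}(\mathcal A)$. Let $\mathrm{IAR}(\mathcal A)$ be the intersection of all repairs, and put

$$\mathsf{qib}(\mathcal A)=\mathrm{CQ}(\mathrm{IAR}(\mathcal A)).$$

This is the censor rewritten in [Cima et al., 2020, Theorems 6 and 7]. A safe $\mathcal A$ has the single repair $\mathrm{GA}(\mathcal A)$, so every censor containing $\mathsf{qib}$ is truthful. We recall why their result covers open queries.

**Lemma 3** [Cima et al., 2020]. *$\mathsf{qib}$ is a uniformly FO-rewritable CP censor.*

*Proof.* It is CP because $\mathrm{IAR}(\mathcal A)$ is safe. An atom of $\mathrm{GA}(\mathcal A)$ belongs to $\mathrm{IAR}(\mathcal A)$ iff it lies in no minimal unsafe subset of $\mathrm{GA}(\mathcal A)$. By Lemma 1 such subsets have at most $N$ atoms. Thus Lemma 2 yields formulas defining the relations of $\mathrm{IAR}(\mathcal A)$ in $\mathcal A$. Substitute them for the atoms of $q^{\mathcal T}$. ∎

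**Example 1.** Take the empty TBox and policy (1). If $\mathcal A$ is a directed path or cycle with at least two edges, every edge lies in a minimal unsafe set, and $\mathsf{qib}(\mathcal A)=\emptyset$. Every repair keeps at least a third of the edges. □

**Lemma 4.** *The truthful optimal IB censors are exactly the functions $\mathcal A\mapsto\mathrm{CQ}(R(\mathcal A))$, where $R(\mathcal A)$ is a repair of $\mathcal A$ for each $\mathcal A$. They all contain $\mathsf{qib}$.*

*Proof.* Let $\mathsf{cens}$ be such a function. It contains $\mathsf{qib}$, so it is truthful, and therefore $R(\mathcal A)$ is a witness for $\mathcal A$. Let $\mathsf{cens}'$ be an IB censor containing $\mathsf{cens}$, and let $\mathcal A'$ be a witness for $\mathcal A$ under $\mathsf{cens}'$. Since $\mathsf{cens}'$ is truthful,

$$\mathrm{CQ}(R(\mathcal A))\subseteq\mathsf{cens}'(\mathcal A)=\mathrm{CQ}(\mathcal A')\subseteq\mathrm{CQ}(\mathcal A).$$

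So the safe set $\mathrm{GA}(\mathcal A')$ lies between $R(\mathcal A)$ and $\mathrm{GA}(\mathcal A)$, and must equal $R(\mathcal A)$. Hence $\mathsf{cens}'(\mathcal A)=\mathsf{cens}(\mathcal A)$, and $\mathsf{cens}$ is optimal.

Conversely, let $\mathsf{cens}$ be a truthful optimal IB censor. For a witness $\mathcal A'$ of $\mathcal A$ we have $\mathsf{cens}(\mathcal A)=\mathrm{CQ}(\mathcal A')$. So $\mathrm{GA}(\mathcal A')$ is a safe subset of $\mathrm{GA}(\mathcal A)$, and it extends to a repair $R(\mathcal A)$. The resulting IB censor contains $\mathsf{cens}$, and thus equals it. ∎

**Remark.** Theorem 2 of Cima et al. [2020] states this correspondence without truthfulness, but the condition is needed. This is why we defined $\mathsf{qib}$ directly through repairs.

To see it, take the empty TBox and forbid $\exists x.B_1(x)\wedge B_2(x)$. Let $\mathcal A_0=\{B_1(c),B_2(c)\}$ and $\mathcal W=\{B_1(c),B_2(d)\}$. Map both to $\Theta=\mathrm{CQ}(\mathcal A_0)\cap\mathrm{CQ}(\mathcal W)$. Map every other ABox to $\mathrm{CQ}(R)$ for a repair $R\neq\mathcal W$, which exists because single atoms are safe. This IB censor is not truthful on $\mathcal W$.

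In any IB censor containing it, a witness for $\mathcal A_0$ other than $\mathcal W$ would be a safe subset of $\mathcal A_0$ satisfying $B_1(c)\wedge\exists x.B_2(x)$, which is impossible. So $\mathcal A_0$ and $\mathcal W$ are still mapped to $\Theta$. No further ABox $\mathcal A$ has witness $\mathcal W$, since $R\subseteq\{B_1(c)\}$ and $\Theta\subseteq\mathrm{CQ}(\mathcal A)$ force $\mathcal A=\mathcal A_0$. The argument of Lemma 4 therefore applies to all other ABoxes, and the censor is optimal.

## 4 Rewriting an optimal IB censor

Bonatti et al. [2022] answer a user's queries in their order of arrival. They say "yes" whenever some repair entails the current query and all those confirmed earlier, and they prove that this is rewritable for every finite history. We apply their rule to a fixed list of *all* BCQs. In the limit it defines one static censor, and each query is still settled at a finite stage.

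**Theorem 1.** *For every DL-Lite$_{\mathcal R}$ TBox $\mathcal T$ and policy $\mathcal P$, there is an optimal IB censor that is FO-rewritable for BCQs. It contains $\mathsf{qib}$, and it returns strictly more than $\mathsf{qib}$ on every ABox with more than one repair.*

*Proof.* Fix a computable enumeration $q_1,q_2,\dots$ of all BCQs. Given $\mathcal A$, let $\mathcal R_0$ be the set of its repairs. Say that step $n$ *succeeds* if $q_n\in\mathrm{CQ}(R)$ for some $R\in\mathcal R_{n-1}$. In that case let $\mathcal R_n$ consist of all such $R$. Otherwise let $\mathcal R_n=\mathcal R_{n-1}$.

The sets $\mathcal R_n$ are finite, non-empty and decreasing, so they have a common member. Any two common members entail the same BCQs. By maximality every repair satisfies $\mathrm{GA}(R)=R$, so the common member is unique. Call it $R(\mathcal A)$, and let $\mathsf{cens}(\mathcal A)=\mathrm{CQ}(R(\mathcal A))$. By Lemma 4, this is an optimal IB censor containing $\mathsf{qib}$. If $\mathcal A$ has another repair $R'$, any atom of $R(\mathcal A)\setminus R'$ lies in $\mathsf{cens}(\mathcal A)\setminus\mathsf{qib}(\mathcal A)$.

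For a finite non-empty set $I$ of indices, let $q_I=\bigwedge_{i\in I}q_i$, and let $k$ bound the lengths of the disjuncts of $q_I^{\mathcal T}$. Some repair $R$ has $q_I\in\mathrm{CQ}(R)$ iff some safe $G\subseteq\mathrm{GA}(\mathcal A)$ with at most $k$ atoms has $q_I\in\mathrm{CQ}(G)$. Indeed, given $R$ we take the image of a disjunct in $R$, and given $G$ we extend it to a repair. By Lemma 2 we can compute a sentence $\beta_I$ expressing this condition.

If step $n$ succeeds, then $q_n\in\mathrm{CQ}(R)$ for all $R\in\mathcal R_n$. If it fails, this holds for no $R\in\mathcal R_n$. So step $n$ succeeds iff $q_n\in\mathsf{cens}(\mathcal A)$.

Let $I=\{i<n: q_i\in\mathsf{cens}(\mathcal A)\}$. By induction, $\mathcal R_{n-1}$ is the set of repairs $R$ with $q_i\in\mathrm{CQ}(R)$ for all $i\in I$. Hence step $n$ succeeds iff $\beta_{I\cup\{n\}}$ is true in $\mathcal A$. It follows, by induction on $n$, that

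$$\rho_n=\bigvee_{I\subseteq\{1,\dots,n-1\}}\Big(\beta_{I\cup\{n\}}\wedge\bigwedge_{i\in I}\rho_i\wedge\bigwedge_{i<n,\ i\notin I}\neg\rho_i\Big)$$

is true in $\mathcal A$ iff $q_n\in\mathsf{cens}(\mathcal A)$. This sentence is computable and does not depend on $\mathcal A$. ∎

## 5 Boolean queries vs. open queries

The sentence $\rho_n$ grows at least exponentially with $n$, and different instances of one open query receive different rewritings. We now show that these cannot be merged into a single formula, whichever repairs are chosen. The proof uses the standard Ramsey argument for eliminating built-in predicates [Benedikt and Libkin, 2000]. The same obstacle to breaking symmetry on a path is known in distributed computing [Naor and Stockmeyer, 1995].

**Theorem 2.** *Let $\mathcal T$ be empty, let $\mathcal P$ consist of denial (1), and let $\mathsf{cens}$ be a truthful optimal IB censor. There is no FO formula $\varphi(x,y)$ such that, for all $\mathcal A$, $a$ and $b$, $\varphi(a,b)$ is true in $\mathcal A$ iff $\mathsf{pays}(a,b)\in\mathsf{cens}(\mathcal A)$. This holds even if $\varphi$ may use arbitrary fixed relations on $\Sigma_I$ as built-in predicates.*

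*Proof.* Suppose that $\varphi$ exists. It contains finitely many built-in atoms. By Ramsey's theorem there are distinct constants $d_1,d_2,\dots$, not occurring in $\varphi$, on which the truth of each such atom depends only on the relative order of the indices assigned to its variables.

Let $\mathcal A_n=\{\mathsf{pays}(d_i,d_{i+1}):1\le i<n\}$. In $\mathcal A_n$, both $\mathsf{pays}$ and the built-in atoms are definable from the order of the indices. Hence there is a formula $\psi(x)$ in the language of linear orders, independent of $n$, such that for all $i<n$,

$$\mathsf{pays}(d_i,d_{i+1})\in\mathsf{cens}(\mathcal A_n)\iff \psi(i)\text{ holds in the linear order }\{1,\dots,n\}.$$

Let $r$ be the quantifier rank of $\psi$. Any two finite linear orders with at least $2^r$ elements are equivalent in the $r$-round Ehrenfeucht–Fraïssé game [Libkin, 2004, Theorem 3.6]. Playing separately on the two sides of a marked position, we see that $\psi$ has the same value at all positions with at least $2^r$ elements on each side.

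For $n=2^{r+1}+3$ there are three consecutive such positions. By Lemma 4, the ground atoms in $\mathsf{cens}(\mathcal A_n)$ form a repair. It contains either all three corresponding edges or none of them. In the first case it is unsafe. In the second, the middle edge can be added safely, so it is not maximal. ∎

## 6 Rewriting an optimal CP censor

A CP censor has another way to deal with a path. It can disclose that each account but the last pays *somebody*. Every payment into such an account must then be withheld, and no symmetry has to be broken. We show that a choice of this kind exists for every policy.

A *small BCQ* is a sequence of between $1$ and $N$ atoms with variables among $v_1,\dots,v_{2N}$, read as the existential closure of their conjunction. After renaming variables, the members of $\mathcal F$ are small.

We order the small BCQs by $\prec$, putting shorter ones first and breaking ties lexicographically. For the latter, predicates and variables have a fixed order, variables precede constants, and constants are compared by $<$.

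For a finite set $X$ of BCQs, let $\mathrm{cl}(X)$ be the finite set of small BCQs entailed by $X$ alone, without the TBox. We call $X$ *closed* if $X=\mathrm{cl}(X)$, and *admissible* if it is closed and disjoint from $\mathcal F$. Both properties are inherited by $X|_S$.

For distinct finite sets $X,Y$ of small BCQs, write $X\lhd Y$ if the $\prec$-least element of their symmetric difference lies in $Y$. This linear order is the *lectic order* of formal concept analysis [Ganter and Wille, 1999]. The following algorithm always moves to the lectically least admissible extension.

> **Algorithm 1: $\mathsf{Extend}(B,E)$**
>
> **input:** finite closed sets $B\subseteq E$, with $B$ admissible;
> **output:** a maximal admissible subset of $E$ containing $B$;
>
> 1. $X\leftarrow B$;
> 2. **while** there is an admissible $Y$ with $X\subsetneq Y\subseteq E$ **do** $X\leftarrow$ the $\lhd$-least such $Y$;
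> 3. **return** $X$;

The number of iterations grows with the data. Nevertheless, we shall prove that the part of the output over a set of constants is determined by the part of the input over that set. We start with an interpolation property.

**Lemma 5.** *Let $X,Y$ be finite sets of BCQs and let $z\in\mathrm{cl}(X\cup Y)$. Then one of the following holds:*

- *(a) $z\in\mathrm{cl}(X)$;*
- *(b) $z\in\mathrm{cl}(Y)$;*
- *(c) there are $z_1\in\mathrm{cl}(X)$ and $z_2\in\mathrm{cl}(Y)$, both shorter than $z$, such that $\{z_1,z_2\}\models z$ and every constant of $z_1$ occurs in $z$ or in $Y$.*

*Proof.* Freeze $X$ and $Y$ with disjoint sets of fresh constants, and let $h$ be a homomorphism from $z$ into $D(X)\cup D(Y)$. Split the atoms of $z$ into those mapped into $D(X)$ and the others, which are mapped into $D(Y)$. If one part is empty, (a) or (b) holds.

Otherwise both parts are shorter than $z$. If a variable $v$ occurs in both, then $h(v)$ occurs in both $D(X)$ and $D(Y)$. So $h(v)$ is not fresh, and it occurs in $Y$. Replace each such $v$ by $h(v)$, and let $z_1,z_2$ be the existential closures of the two parts. The map $h$ shows that $X\models z_1$ and $Y\models z_2$. The parts no longer share a variable, so together they entail $z$. ∎

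**Lemma 6.** *Let $S\supseteq K$, let $X$ be closed, and let $Y$ be an admissible set of BCQs over $S$ with $X|_S\subseteq Y$. Then $\mathrm{cl}(X\cup Y)|_S=Y$, and $\mathrm{cl}(X\cup Y)$ is admissible.*

*Proof.* Let $z\in\mathrm{cl}(X\cup Y)$ be over $S$, and apply Lemma 5. In case (a), $z\in X|_S\subseteq Y$. In case (b), $z\in Y$. In case (c), $z_1$ is over $S$, so $z_1\in X|_S\subseteq Y$. Since also $z_2\in Y$ and $Y$ is closed, $z\in Y$. The reverse inclusion is clear. Finally, the members of $\mathcal F$ are over $S$ and are not in $Y$, so none of them is in $\mathrm{cl}(X\cup Y)$. ∎

The next lemma is the key property of the algorithm.

**Lemma 7 (locality).** *For every input $(B,E)$ of Algorithm 1 and every $S\supseteq K$,*

$$\mathsf{Extend}(B,E)|_S=\mathsf{Extend}(B|_S,E|_S).$$

*Proof.* Call the run on $(B,E)$ *global* and the run on $(B|_S,E|_S)$ *local*. Consider a global step from $X$ to $X'$ with $X|_S\neq X'|_S$. We claim that the local step from $X|_S$ leads to $X'|_S$.

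The set $X'|_S$ is a candidate for that step. Suppose that a different set $Y$ is chosen, so that $Y\lhd X'|_S$. Let $y$ be the least element of the symmetric difference of $Y$ and $X'|_S$. Then $y$ is over $S$, $y\in X'\setminus Y$, and

$$\text{every } p\in Y \text{ with } p\prec y \text{ belongs to } X'. \tag{2}$$

Let $Z=\mathrm{cl}(X\cup Y)$. By Lemma 6, $Z$ is admissible and $Z|_S=Y$. In particular $y\notin Z$. Moreover $X\subsetneq Z\subseteq E$, because $X|_S\subsetneq Y$ and $E$ is closed. Thus $Z$ is a candidate for the global step from $X$.

Take any $z\in Z$ with $z\prec y$, and apply Lemma 5.

- In case (a), $z\in X\subseteq X'$.
- In case (b), $z\in Y$, so $z\in X'$ by (2).
- In case (c), $z_1\in X\subseteq X'$ and $z_2\in Y$. Since $z_2$ is shorter than $z$, we have $z_2\prec z\prec y$, so $z_2\in X'$ by (2). As $X'$ is closed, $z\in X'$.

So no element of $Z\setminus X'$ precedes $y$, whereas $y\in X'\setminus Z$. Therefore $Z\lhd X'$, contradicting the choice of $X'$. This proves the claim.

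Let $M=\mathsf{Extend}(B,E)$. By the claim, restricting the global run to $S$ and deleting repetitions gives an initial segment of the local run, ending in $M|_S$. If the local run continued to some $Y$, then by Lemma 6 the set $\mathrm{cl}(M\cup Y)$ would be an admissible proper extension of $M$ within $E$. This is impossible, since the global run stops at $M$. ∎

We now pass from small BCQs to arbitrary ones, by rejecting every query that entails a rejected small BCQ. On a fixed ABox, this is an obstruction in the sense of Cuenca Grau et al. [2015], whose Theorem 22 obtains optimal obstructions from maximal safe sets in a similar way. Lemma 7 is what allows one formula to serve all ABoxes.

**Theorem 3.** *Let $\mathcal T$ be a DL-Lite$_{\mathcal R}$ TBox and $\mathcal P$ a policy. Let $\mathsf b$ be a uniformly FO-rewritable CP censor such that each $\mathsf b(\mathcal A)$ contains all the BCQs it entails, for instance $\mathsf b=\mathsf{qib}$. Then there is a censor $\mathsf{cens}$ containing $\mathsf b$ such that:*

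1. *every $\mathsf{cens}(\mathcal A)$ is a maximal safe subset of $\mathrm{CQ}(\mathcal A)$, so $\mathsf{cens}$ is an optimal CP censor;*
2. *$\mathsf{cens}$ is uniformly FO-rewritable. The rewriting of a CQ $q$ has the form $q^{\mathcal T}\wedge\chi_q$, where, for fixed $\mathcal T$, $\mathcal P$ and $\mathsf b$, the formula $\chi_q$ is computable in time polynomial in the size of $q$.*

*Proof.* Let $B_{\mathcal A}$ and $E_{\mathcal A}$ be the sets of small BCQs in $\mathsf b(\mathcal A)$ and in $\mathrm{CQ}(\mathcal A)$, respectively. Both are finite and closed, and $B_{\mathcal A}$ is admissible by Lemma 1. Define

$$M_{\mathcal A}=\mathsf{Extend}(B_{\mathcal A},E_{\mathcal A}),\qquad \mathsf{cens}(\mathcal A)=\{q\in\mathrm{CQ}(\mathcal A):\mathrm{cl}(\{q\})\subseteq M_{\mathcal A}\}.$$

Since $M_{\mathcal A}$ is closed, $M_{\mathcal A}\subseteq\mathsf{cens}(\mathcal A)$. If $q\in\mathsf b(\mathcal A)$, then $\mathrm{cl}(\{q\})\subseteq B_{\mathcal A}\subseteq M_{\mathcal A}$. So $\mathsf{cens}$ contains $\mathsf b$.

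*Safety.* We show by induction on $n$ that $\mathrm{cl}(\{q_1,\dots,q_n\})\subseteq M_{\mathcal A}$ for all $q_1,\dots,q_n\in\mathsf{cens}(\mathcal A)$. For $n=1$ this is the definition. For $n>1$, apply Lemma 5 to $X=\{q_1,\dots,q_{n-1}\}$ and $Y=\{q_n\}$. Both $\mathrm{cl}(X)$ and $\mathrm{cl}(Y)$ lie in the closed set $M_{\mathcal A}$, so each of the three cases gives $z\in M_{\mathcal A}$. Since $M_{\mathcal A}$ is disjoint from $\mathcal F$, compactness shows that $\mathsf{cens}(\mathcal A)$ entails no member of $\mathcal F$. By Lemma 1 it is safe.

*Maximality.* Let $q\in\mathrm{CQ}(\mathcal A)\setminus\mathsf{cens}(\mathcal A)$. Then $M_{\mathcal A}\subsetneq\mathrm{cl}(M_{\mathcal A}\cup\{q\})\subseteq E_{\mathcal A}$. As the algorithm has stopped, the middle set contains a member of $\mathcal F$. By Lemma 1, $\mathsf{cens}(\mathcal A)\cup\{q\}$ is unsafe.

*Rewriting small queries.* A *template* $\pi(\vec y)$ is defined like a small BCQ, but with free variables among $y_1,\dots,y_{2N}$ in place of constants. There are finitely many templates, and the small BCQs are exactly their instances $\pi(\vec c)$. We construct a formula $\mu_\pi(\vec y)$ such that $\mu_\pi(\vec c)$ is true in $\mathcal A$ iff $\pi(\vec c)\in M_{\mathcal A}$.

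Let $\omega(\vec y)$ range over the finitely many complete, consistent descriptions of $<$ and $=$ on the terms $\vec y\cup K$ that agree with the actual order on $K$. Given $\omega$, choose one term from each equality class, taking the member of $K$ if there is one. Let $L_\omega$ be the finite set of small BCQs that use these terms as their constants. Let $\pi_\omega\in L_\omega$ be the corresponding instance of $\pi$.

If $\vec c$ satisfies $\omega$, substituting $\vec c$ for $\vec y$ is a bijection from $L_\omega$ to the small BCQs over $S=\vec c\cup K$. It preserves and reflects $\prec$, entailment and membership in $\mathcal F$. So Algorithm 1 can be run on subsets of $L_\omega$ without knowing $\vec c$.

Write $p^{\mathsf b}$ for the rewriting of $p$ under $\mathsf b$. Let $\mu_\pi$ be the disjunction of the formulas

$$\omega\wedge\bigwedge_{p\in E}p^{\mathcal T}\wedge\bigwedge_{p\in L_\omega\setminus E}\neg p^{\mathcal T}\wedge\bigwedge_{p\in B}p^{\mathsf b}\wedge\bigwedge_{p\in L_\omega\setminus B}\neg p^{\mathsf b}, \tag{3}$$

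over all $\omega$ and all inputs $B\subseteq E\subseteq L_\omega$ with $\pi_\omega\in\mathsf{Extend}(B,E)$. Formula (3) holds of $\vec c$ exactly when $\vec c$ satisfies $\omega$ and the substitution turns $(B,E)$ into $(B_{\mathcal A}|_S,E_{\mathcal A}|_S)$. Thus $\mu_\pi(\vec c)$ is true in $\mathcal A$ iff $\pi(\vec c)\in\mathsf{Extend}(B_{\mathcal A}|_S,E_{\mathcal A}|_S)$. By Lemma 7, this is equivalent to $\pi(\vec c)\in M_{\mathcal A}$.

*Rewriting arbitrary queries.* Let $q(\vec x)$ be a CQ. Every small BCQ entailed by $q(\vec a)$ has the form $\pi(\vec t\,)[\vec x/\vec a]$, where $\vec t$ consists of answer variables and constants of $q$.

For given $\pi$ and $\vec t$, we express this entailment by a formula $\varepsilon_{\pi,\vec t}(\vec x)$ that describes a homomorphism. It is a disjunction over all maps from the existential variables of $\pi$ to the terms of $q$. Each disjunct says that every mapped atom of $\pi(\vec t\,)$ has the same predicate and arguments as some atom of $q$. Equalities involving an existential variable of $q$ are evaluated syntactically, so only equalities among answer variables and constants remain. Put

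$$\chi_q(\vec x)=\bigwedge_{\pi,\vec t}\big(\varepsilon_{\pi,\vec t}(\vec x)\rightarrow\mu_\pi(\vec t\,)\big).$$

Then $\chi_q(\vec a)$ is true in $\mathcal A$ iff $\mathrm{cl}(\{q(\vec a)\})\subseteq M_{\mathcal A}$. Hence $q^{\mathcal T}\wedge\chi_q$ is the required rewriting. Its comparisons involve only answer variables and constants.

If $q$ has $m$ terms, each template gives at most $m^{2N}$ tuples $\vec t$, and at most $m^{2N}$ maps for each tuple. The formulas $\mu_\pi$ do not depend on $q$. This proves the polynomial bound. ∎

**Example 2.** Take the empty TBox, policy (1), $\mathsf b=\mathsf{qib}$, and an ABox without atoms of the form $\mathsf{pays}(a,a)$. If $a$ pays somebody, then $B_{\mathcal A}$ does not contain $\exists v.\mathsf{pays}(v,a)$. Since variables precede constants, the extension generated by $\exists v.\mathsf{pays}(a,v)$ is lectically smaller than any extension containing $\exists v.\mathsf{pays}(v,a)$. So the former query is disclosed and the latter is not.

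On these ABoxes, then, the query $\exists y.\mathsf{pays}(x,y)$ is answered in full. By maximality, $\mathsf{pays}(x,y)$ is answered by

$$\mathsf{pays}(x,y)\wedge\neg\exists z.\mathsf{pays}(y,z).$$

On the ABoxes of Example 1, $\mathsf{qib}$ returns no answer to either query. □

Comparisons cannot be removed from Theorem 3. If the TBox is empty and the policy forbids $\exists x,y.\mathsf{pays}(x,y)\wedge\mathsf{pays}(y,x)$, an optimal CP censor discloses exactly one atom of $\{\mathsf{pays}(a,b),\mathsf{pays}(b,a)\}$. A formula that mentions none of $<$, $a$ and $b$ cannot tell these atoms apart. For Boolean queries the comparisons disappear, and we obtain:

**Corollary 1.** *For every DL-Lite$_{\mathcal R}$ TBox and policy, there are an optimal IB censor and an optimal CP censor, both containing $\mathsf{qib}$, under which entailment of each fixed BCQ is in $\mathrm{AC}^0$ in data complexity.*

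## 7 Recovering indistinguishability

In this section, $\mathsf{cens}$ is the censor constructed in Theorem 3 for $\mathsf b=\mathsf{qib}$.

An optimal CP censor cannot always be IB, as follows from Example 11 of Cuenca Grau et al. [2015]. Take the empty TBox, forbid directed triangles, and let the ABox be a single loop. Every maximal safe set then contains the constant-free BCQs describing transitive tournaments of all sizes, and no finite safe ABox satisfies them all. A witness can therefore be expected only for queries of bounded length. We build one by freezing the disclosed queries, as in [Cima et al., 2024b, Proposition 2].

Let $U\supseteq K$ be a set of constants with infinite complement. We regard the constants outside $U$ as anonymous: they are not to appear in queries or answers. For $m\ge0$, let $\Theta_m(\mathcal A)$ consist of $\mathrm{IAR}(\mathcal A)$ and the members of $\mathsf{cens}(\mathcal A)|_U$ of length at most $m$, taken up to renaming of variables. This set is finite. Let $\mathcal W_m(\mathcal A)$ be its frozen copy, with fresh constants chosen outside $U$.

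**Lemma 8.** *$\mathcal W_m(\mathcal A)$ is a safe ABox, and*

$$\mathsf{qib}(\mathcal A)|_U\subseteq\mathrm{CQ}(\mathcal W_m(\mathcal A))|_U\subseteq\mathsf{cens}(\mathcal A)|_U.$$

*The last two sets contain the same BCQs of length at most $m$.*

*Proof.* The set $\Theta_m(\mathcal A)$ is contained in $\mathsf{cens}(\mathcal A)$, so it is safe, and so is its frozen copy. A BCQ $q$ over $U$ belongs to $\mathrm{CQ}(\mathcal W_m(\mathcal A))$ iff $\mathcal T\cup\Theta_m(\mathcal A)\models q$. This entailment holds if $q\in\mathsf{qib}(\mathcal A)$, and also if $q\in\mathsf{cens}(\mathcal A)$ has length at most $m$. Whenever it holds, $\mathsf{cens}(\mathcal A)\cup\{q\}$ is a safe subset of $\mathrm{CQ}(\mathcal A)$, so $q\in\mathsf{cens}(\mathcal A)$ by maximality. ∎

Part 1 of the next theorem is the confidentiality criterion of [Cima et al., 2024b, Definition 6] for BCQs. Part 2 gives indistinguishability in the full sense of Definition 1.

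**Theorem 4.** *Let $\mathcal T$ be a DL-Lite$_{\mathcal R}$ TBox and $\mathcal P$ a policy.*

1. *For every ABox $\mathcal A$ and every finite set $Q$ of BCQs, there is a safe ABox $\mathcal W$ with $\mathsf{cens}(\mathcal W)\cap Q=\mathsf{cens}(\mathcal A)\cap Q$.*
2. *Let $U\supseteq K$ be a decidable set of constants with infinite complement. There is an IB censor $\mathsf{cens}_U$ such that, for all $\mathcal A$,*
$$\mathsf{qib}(\mathcal A)|_U\subseteq\mathsf{cens}_U(\mathcal A)\subseteq\mathsf{cens}(\mathcal A)|_U,$$
*and the last two sets contain the same BCQs of length at most $|\mathcal A|$. For every CQ, open or Boolean, one can compute an FO rewriting under $\mathsf{cens}_U$ in which $<$ and a predicate for $U$ may be applied to arbitrary terms.*

*Proof.* (1) Let $U$ consist of $K$ and the constants of $Q$, and let $m$ bound the lengths in $Q$. Take $\mathcal W=\mathcal W_m(\mathcal A)$. Since $\mathsf{cens}$ is truthful, $\mathsf{cens}(\mathcal W)=\mathrm{CQ}(\mathcal W)$, and Lemma 8 applies.

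(2) Let $\mathcal W(\mathcal A)=\mathcal A$ if $\mathcal A$ is safe, and $\mathcal W(\mathcal A)=\mathcal W_{|\mathcal A|}(\mathcal A)$ otherwise. Define $\mathsf{cens}_U(\mathcal A)=\mathrm{CQ}(\mathcal W(\mathcal A))|_U$. The inclusions and the agreement follow from truthfulness if $\mathcal A$ is safe, and from Lemma 8 if it is not. Since $\mathcal W(\mathcal A)$ is safe, $\mathcal W(\mathcal W(\mathcal A))=\mathcal W(\mathcal A)$. So $\mathcal W(\mathcal A)$ is a witness for $\mathcal A$, and $\mathsf{cens}_U$ is IB.

Let $q(\vec x)$ have length $m$. If it mentions a constant outside $U$, its rewriting is false. Otherwise we distinguish two cases by the FO condition $|\mathcal A|\geq m$.

If $|\mathcal A|\geq m$, we use the rewriting of Theorem 3 together with $\bigwedge_i U(x_i)$.

If $|\mathcal A|<m$, consider the pairs $(\mathcal A,\vec a)$ with $\vec a$ drawn from the constants of $\mathcal A$, as no other tuple can be an answer. They fall into finitely many classes under renamings that fix the constants of $\mathcal P$ and $q$ and that preserve $<$, $U$ and its complement. Each class is defined by a formula that lists all the constants and atoms of $\mathcal A$, with their order and their membership in $U$.

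The definition of $\mathsf{cens}_U$ refers to the names of constants only through $K$, $<$ and $U$. So whether $q(\vec a)\in\mathsf{cens}_U(\mathcal A)$ depends only on the class, and it can be computed from the description of the class. We take the disjunction of the formulas for the positive classes. ∎

## 8 Conclusions

For DL-Lite$_{\mathcal R}$ with denials, first-order rewritability is compatible with optimality. It can be achieved by an optimal IB censor for Boolean queries, and by an optimal CP censor for all conjunctive queries when the constants in answers can be compared. Theorem 2 shows that a truthful censor cannot in general be optimal IB and uniformly rewritable at once. Our censors depend on an arbitrary order, which the QIB censor avoids. Since they contain the QIB censor, the order affects only the additional answers.

Two questions remain open. The first is to characterize the policies that admit a truthful, uniformly rewritable optimal IB censor. The second is whether the formulas $\mu_\pi$, which enumerate sets of small BCQs and so grow very quickly with the length of the denials, can be made small enough for practical use.
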